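\documentclass[11pt,english,reqno]{amsart}
\usepackage{amsmath, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title[Impossibility of Strong Convergence for Forward Methods]{Impossibility of Strong Convergence for Forward Methods in Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which iterative methods for convex optimization in a Hilbert
space converge in norm. We prove that no Fej\'er monotone method does
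so on all problems, and neither does any method whose steps are
nonnegative combinations of the directions it has computed. This holds
for adaptive and randomized methods, and already for a linear
objective over a convex set given by its projection map. In
particular, no rule for choosing step sizes, relaxation or nonnegative
momentum makes projected gradient ascent or the proximal point
algorithm strongly convergent. When the weights of the directions are
nonnegative and fixed in advance, the obstruction persists as long as
each direction retains a fixed fraction of its weight. For adaptive
methods the result is sharp: taking back an arbitrarily small fraction
of each step is enough for strong convergence.
\end{abstract}
\maketitle

\section{Introduction}

Let $S$ be a closed convex subset of an infinite-dimensional separable
real Hilbert space $\cH$, with projection map $P_S$. We study methods
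that use $P_S$ to solve
\begin{equation}\label{eq:problem}
  \max_{x\in S}\;\langle c,x\rangle ,
\end{equation}
assuming that the set $\cM$ of maximizers is nonempty.

Felzenszwalb and Lee \cite{FL} compare two such methods. The single
projection $P_S(x_0+\eta c)$ converges \emph{strongly} to a solution as
$\eta\to\infty$ \cite[Theorem 2.7]{FL}. Projected gradient ascent (PGA),
\begin{equation}\label{eq:pga}
  x_{k}=P_S(x_{k-1}+\eta_k c),\qquad \eta_k>0,
\end{equation}
converges \emph{weakly} when $\sum_k\eta_k=\infty$ \cite[Theorem 3.7 and
Remark 3.8]{FL}. Since one infinite step gives strong convergence, one
may hope that rapidly growing or well-chosen finite steps do too. PGA
is the proximal point algorithm for the indicator of $S$ minus
$\langle c,\cdot\rangle$, so this is a form of Rockafellar's question
\cite{rockafellar} on the strong convergence of that algorithm.

We show that the answer is negative for a whole class of algorithms,
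which we call \emph{forward} methods. The class contains every Fej\'er
monotone method, that is, every method whose distance to each solution
never increases. It also contains every method whose steps combine a
multiple of $c$ with nonnegative multiples of inward normals of $S$.
The queries and the coefficients may be adaptive and random. For every
forward method that is asymptotically feasible and optimal in value,
we construct a problem with a unique solution $x^*$ on which, with
probability at least $1-\epsilon$,
\[
  \|x_k-x^*\|\ \ge\ (1-\epsilon)\,\|x_0-x^*\|\qquad\text{for all }k
\]
(Theorem~\ref{thm:forward}). Averaging does not restore strong
convergence, even with adaptive weights, provided the weight of each
iterate tends to zero.

A strongly convergent method must therefore take back some of its
earlier steps, and we next ask how much. If the weights of the normals
are nonnegative and fixed in advance, then strong convergence is
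impossible whenever each normal retains a fixed positive fraction of its
largest weight (Theorem~\ref{thm:fixed}). If the weights are adaptive,
then giving up an arbitrarily small fraction is enough
(Theorem~\ref{thm:adaptive}). Both negative results also hold for
unconstrained minimization of a convex function with Lipschitz
gradient (Section~\ref{sec:smooth}).

Failure of strong convergence has previously been established one
algorithm at a time. Genel and Lindenstrauss \cite{GL} did so for
averaged nonexpansive iterations, Baillon \cite{baillon} for
subgradient flow, and G\"uler \cite{guler} for the proximal point
algorithm with bounded step sizes. Hundal \cite{hundal} treated
alternating projections, and his example led to a simpler proximal
example \cite{BBDHV} and to one for the Douglas--Rachford algorithm
\cite{BuiC}. Most recently, counterexamples were found for Ces\`aro
means \cite{BT1,BT2} and for FISTA and Nesterov's method with
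prescribed momentum parameters \cite{fista}. These works concern
specified recursions, and several give explicit orbits. Our instances
are not explicit, but they apply to arbitrary decision rules. We are
not aware of an earlier result that excludes strong convergence for all
step size rules, or for all Fej\'er monotone methods.

Two ingredients of our construction are classical. The use of a cone
generated by a weakly null curve is due to Hundal \cite{hundal}, and
Gaussian kernels already appear in this subject in \cite{BT1}.
Building an instance in response to the queries of a method is the
resisting oracle technique of Nemirovski and Yudin \cite{NY}. The
additional idea is to control the iterates through the order defined by
a dual cone, so that we never need to know where they are.

In the other direction, strong convergence is usually obtained by
anchoring the iterates at $x_0$. This is the case for Halpern's
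iteration \cite{halpern}, Dykstra's algorithm \cite{BD}, and the
Haugazeau-type methods of \cite{SS,BC}. Our results show that the loss
of Fej\'er monotonicity in such methods cannot be avoided.

\section{Forward Methods for Linear Optimization}\label{sec:forward}

An \emph{instance} is a triple $(S,c,x_0)$ with $S\subseteq\cH$ closed
and convex, $c,x_0\in\cH$, and $\cM\neq\emptyset$. For a closed convex
cone $C$ we write
\[
  C^+=\{v:\langle v,w\rangle\ge0\text{ for all }w\in C\}
\]
for its dual cone. We will use the standard identities
\begin{equation}\label{eq:cone}
  \|P_Cb\|=\max_{w\in C,\ \|w\|\le1}\langle b,w\rangle,
  \qquad \|b\|^2=\|P_Cb\|^2+\dist(b,C)^2 .
\end{equation}
The first one implies that, for all $b$ and $b'$,
\begin{equation}\label{eq:order}
  \|b'\|\ \ge\ \|P_Cb\|-\dist(b'-b,C^+).
\end{equation}

\begin{defin}(Method)
A \emph{method} is given $c$, $x_0$, the optimal value of
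\eqref{eq:problem}, and a random seed. In round $k=1,2,\dots$ it selects
a query $q_k\in\cH$, receives the answer $P_S(q_k)$, and outputs an
iterate $x_k\in\cH$. Each choice is an arbitrary Borel function of the
information received so far. We write
\[
  n_k=q_k-P_S(q_k)
\]
for the outward normal found in round $k$. A method is
\emph{consistent} if on every instance, almost surely,
$\dist(x_k,S)\to0$ and $\langle c,x_k\rangle$ tends to the optimal value.
\end{defin}

An algorithm that makes finitely many projections per iteration, for
example in a backtracking search, fits this definition by repeating its
last iterate. A method that converges strongly to a solution on every
instance is consistent. Hence nothing is lost by restricting our
negative results to consistent methods.

\begin{defin}(Forward Method)
Let $K=\{w:\cM+w\subseteq\cM\}$ be the recession cone of the solution
set. A method is \emph{forward} if on every instance, almost surely,
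\[
  x_k-x_l\in K^+\qquad\text{for all }k\ge l\ge0 .
\]
It is \emph{asymptotically forward} if on every instance, almost
surely, $\dist(x_k-x_l,K^+)\to0$ as $k\to\infty$ for each fixed $l$.
\end{defin}

In words, a forward method never retreats along a direction in which
the solution set is unbounded.

\begin{prop}\label{prop:examples}
\leavevmode
\begin{enumerate}[(a)]
\item A method is forward if it is Fej\'er monotone, meaning that
  $\|x_k-z\|\le\|x_{k-1}-z\|$ for all $k\ge1$ and $z\in\cM$ on every instance.
\item A method is forward if each step has the form
  $x_k-x_{k-1}=\mu_kc-\sum_{j\le k}a_{kj}n_j$ with $\mu_k\in\rr$ and $a_{kj}\ge0$.
\item If $\{x_k\}$ is generated by a forward method, then
  $\bar x_k=\sum_{j\le k}a_{kj}x_j$ is asymptotically forward whenever
  $a_{kj}\ge0$, $\sum_{j\le k}a_{kj}=1$, and $a_{kj}\to0$ as
  $k\to\infty$ for each $j$.
\end{enumerate}
The coefficients in (b) and (c) may be adaptive and random.
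\end{prop}
\begin{proof}
Let $w\in K$ and $z\in\cM$. For (a), expand
$\|x_k-z-\tau w\|^2\le\|x_l-z-\tau w\|^2$, divide by $\tau$ and let
$\tau\to\infty$. This gives $\langle x_k-x_l,w\rangle\ge0$.

For (b), the ray $z+\tau w$ lies in $\cM$, so $\langle c,w\rangle=0$.
The functional $\langle n_j,\cdot\rangle$ is bounded above on $S$, hence
on this ray, so $\langle n_j,w\rangle\le0$.

For (c), write $\bar x_k-\bar x_l=\sum_{j\le k}a_{kj}(x_j-\bar x_l)$. The
terms with $j\ge l$ lie in $K^+$, and the finitely many others tend to zero.
\end{proof}

\begin{example}
Part (b) covers PGA under any step size rule. By induction on $k$ it
also covers
\[
  z_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad
  x_k=z_k+\lambda_k\bigl(P_S(z_k+\eta_kc)-z_k\bigr),
\]
with $x_{-1}=x_0$ and any rule for choosing $\beta_k,\lambda_k,\eta_k\ge0$.
This includes relaxed and inertial proximal methods, and FISTA
\cite{beck} with or without resets of the momentum.
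\end{example}

Our construction starts with a family of cones that shrinks to a point
by small rotations. For $u\in\rr$, define $\gamma_u\in L^2(\rr)$ by
$\gamma_u(\xi)=(2/\pi)^{1/4}e^{-(\xi-u)^2}$, so that
\[
  \langle\gamma_u,\gamma_v\rangle=e^{-(u-v)^2/2}.
\]
Given $\kappa\in(0,1)$, set $\nu_i=\kappa/(i+1)$ and
$u_i=\sum_{1\le l<i}\nu_l$ for $i\ge1$. Then $u_1=0$, $u_i\to\infty$, and
$\sum_i\nu_i^2\le\kappa^2$. Let $C_i$ be the closed convex cone generated
by $\{\gamma_u:u\ge u_i\}$, and let $C_0=L^2(\rr)$. The cones decrease,
and $\gamma_0\in C_1$.

\begin{lem}\label{lem:cones}
We have $\bigcap_iC_i=\{0\}$. Moreover,
$\dist(y,C_{i+1})\le\nu_i\|y\|$ for all $i\ge1$ and $y\in C_i$.
\end{lem}
\begin{proof}
Since $\langle\gamma_u,\gamma_0\rangle=e^{1/2-u}\langle\gamma_u,\gamma_1\rangle$,
every $y\in C_i$ with $i\ge1$ satisfies
$0\le\langle y,\gamma_0\rangle\le e^{1/2-u_i}\|y\|$. An element of
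$\bigcap_iC_i$ is thus a nonnegative function orthogonal to the positive
function $\gamma_0$, so it is zero.

By continuity, it is enough to prove the second claim for a finite sum
$y=\sum_la_l\gamma_{v_l}$ with $a_l\ge0$ and $v_l\ge u_i$. Its translate
$y'=\sum_la_l\gamma_{v_l+\nu_i}$ lies in $C_{i+1}$ and has the same norm.
Symmetrizing in $l$ and $m$,
\[
  \langle y,y'\rangle
  =e^{-\nu_i^2/2}\sum_{l,m}a_la_me^{-(v_l-v_m)^2/2}\cosh\bigl(\nu_i(v_l-v_m)\bigr)
  \ge e^{-\nu_i^2/2}\|y\|^2 .
\]
Hence $\|y-y'\|^2\le2(1-e^{-\nu_i^2/2})\|y\|^2\le\nu_i^2\|y\|^2$.
\end{proof}

A sequence that follows these cones by forward moves loses almost none
of its norm. The next lemma proves this, and allows the sequence to lag
behind the cones. Only the case $\theta=1$ is needed in this section.

\begin{lem}\label{lem:norm}
Let $\theta\in(0,1]$, $\beta\in(0,\theta/2]$ and $\kappa=\theta\sqrt{\beta/18}$.
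Suppose that $b_0=\gamma_0$ and, for all $i\ge1$,
\begin{enumerate}[(a)]
\item $\dist(b_i-b_{i-1},C_i^+)\le\nu_i^2$, and
\item $\dist(b_i,C_i)\le(1-\theta)\dist(b_{i-1},C_i)+\nu_i^2$.
\end{enumerate}
Then $\|P_{C_i}b_{i-1}\|\ge1-\beta$ for all $i\ge1$.
\end{lem}
\begin{proof}
Let $\sigma_i=\dist(b_{i-1},C_i)/\|b_{i-1}\|$ and $\rho_i=\sigma_i^2+2\nu_i^2$.
We prove by induction that
\begin{equation}\label{eq:induction}
  \|b_{i-1}\|\ge\prod_{l<i}(1-\rho_l)>0
  \qquad\text{and}\qquad
  \Bigl(\sum_{l\le i}\sigma_l^2\Bigr)^{1/2}\le\frac{4\kappa}{\theta}.
\end{equation}
This holds for $i=1$ because $\|b_0\|=1$ and $\sigma_1=0$. Assume it holds
up to $i$. Then $\sum_{l\le i}\rho_l\le18\kappa^2/\theta^2=\beta$, so
$\prod_{l\le i}(1-\rho_l)\ge1-\beta\ge1/2$. By \eqref{eq:cone},
\begin{equation}\label{eq:projected}
  \|P_{C_i}b_{i-1}\|\ge(1-\sigma_i^2)\|b_{i-1}\|\ge1-\beta .
\end{equation}
Using \eqref{eq:order}, (a) and $\|b_{i-1}\|\ge1/2$, we get
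$\|b_i\|\ge(1-\rho_i)\|b_{i-1}\|\ge1/2$. This is the first part of
\eqref{eq:induction} for $i+1$.

Lemma~\ref{lem:cones} applied to $P_{C_i}b_i$ gives
$\dist(b_i,C_{i+1})\le\dist(b_i,C_i)+\nu_i\|b_i\|$. Dividing by $\|b_i\|$,
and using (b) and $\rho_i\le\theta/2$,
\[
  \sigma_{i+1}\le\frac{1-\theta}{1-\theta/2}\,\sigma_i+2\nu_i^2+\nu_i
  \le\Bigl(1-\frac\theta2\Bigr)\sigma_i+2\nu_i .
\]
The same inequality holds at all earlier indices. The triangle
inequality in $\ell^2$ now bounds $(\sum_{l\le i+1}\sigma_l^2)^{1/2}$ by
$(1-\theta/2)\,4\kappa/\theta+2\kappa=4\kappa/\theta$. This completes the
induction, and \eqref{eq:projected} is the claim.
\end{proof}

We will present the cones to a method one at a time, each as the
apparent solution set. For this we must prevent the method from ever
receiving an exact solution as an answer. We do so by adding a
coordinate whose optimal value cannot be found with finitely many queries.

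Fix $a\in(0,1)$, and let $\omega=(\omega_1,\omega_2,\dots)$ be independent
uniform signs, independent of the seed of the method. For $m\ge0$, let
$I_m$ be the closed interval with center $a\sum_{1\le l\le m}\omega_l4^{-l}$
and radius $a4^{-m}$. Each $I_{m+1}$ lies in the middle half of $I_m$.
The intervals shrink to a point $t^*$ with $|t^*|\le a$, and the map
$\omega\mapsto t^*$ is injective. Define the convex function
\[
  \psi(t)=\sup_{m\ge0}\,2^{-m}\dist(t,I_m).
\]
It satisfies $\psi(t^*)=0$ and $0<\psi(t)\le|t-t^*|$ for $t\ne t^*$.

\begin{lem}\label{lem:psi}
We have $\psi(t^*+u)=o(u)$ as $u\to0$. Outside $I_m$, the function $\psi$
equals $\max_{l\le m+1}2^{-l}\dist(\cdot,I_l)$.
\end{lem}
\begin{proof}
The interval $I_m$ is a neighborhood of $t^*$ on which
$\psi(t)\le2^{-m-1}|t-t^*|$. This gives the first claim. If $t\notin I_m$,
then $\dist(t,I_{m+1})$ is at least the length of $I_{m+1}$. Hence
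$\dist(t,I_l)\le2\dist(t,I_{m+1})$ for $l\ge m+2$, which gives the second.
\end{proof}

Identify $\cH$ with $L^2(\rr)\times\rr\times\rr$, and write its points as
$(y,t,s)$. Let
\[
  c=(0,0,-1),\qquad x_0=(\gamma_0,0,a),\qquad x^*=(0,t^*,0).
\]
Given $a\ge\delta_1\ge\delta_2\ge\dots>0$, define the closed convex sets
\[
  S_i=\bigl\{(y,t,s):\ s\ge\psi(t)\text{ and }s\ge\delta_l\dist(y,C_l)
  \text{ for }1\le l\le i\bigr\},\qquad S_\infty=\bigcap_{i\ge0}S_i .
\]
All of them contain $x_0$ and have optimal value $0$. The solution set
of $S_i$ is $C_i\times\{t^*\}\times\{0\}$, and by Lemma~\ref{lem:cones}
the only solution of $S_\infty$ is $x^*$. The function $\psi$ depends
continuously on $\omega$ in the uniform norm, so the runs of a method on
these sets are measurable in $\omega$ and the seed. We compare runs that
use the same $\omega$ and the same seed.

\begin{lem}\label{lem:hide}
Fix a method, integers $i,k\ge0$, the numbers $\delta_1,\dots,\delta_i$,
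and $\epsilon'>0$. There is $\delta>0$ such that, whenever
$\delta_{i+1}\le\delta$, the runs on $S_i$ and $S_\infty$ coincide through
round $k$ with probability at least $1-\epsilon'$.
\end{lem}
\begin{proof}
We first show that, almost surely, no answer in the run on $S_i$ has
$t$-coordinate $t^*$. Consider a query $q$ with answer $p=(y,t,s)$.

Suppose $t=t^*$. By Lemma~\ref{lem:psi}, $S_i$ contains the points
\[
  \bigl(y,\ t^*+u,\ \max\{s,\psi(t^*+u)\}\bigr)=p+(0,u,o(u))
\]
for small $u$ of either sign. The normal $q-p$ therefore has
$t$-coordinate zero, so $q$ has $t$-coordinate $t^*$.

Suppose $t\ne t^*$. Then $t\notin I_m$ for some $m$. By
Lemma~\ref{lem:psi}, near $p$ the set $S_i$ coincides with the convex set
$S'$ obtained by replacing $\psi$ with a finite maximum, which is
determined by $\omega_1,\dots,\omega_{m+1}$. The two sets have the same
normal cone at $p$, so $p=P_{S'}(q)$. There are only countably many such
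sets $S'$. Thus $p$ lies in a countable set $A(q)$ that does not depend
on $\omega$.

Fix the seed, and consider all finite transcripts of the method in which
every query $q$ is answered from $A(q)$. There are countably many. Let
$T$ be the countable set of $t$-coordinates of the queries that the
method makes after these transcripts, including the empty one. If
$t^*\notin T$, the two cases above show by induction that the actual run
follows such transcripts and that every answer has $t\ne t^*$. The event
$t^*\in T$ has probability zero, which proves our first claim.

Almost surely, then, every answer $(y,t,s)$ has $s\ge\psi(t)>0$. For small
enough $\delta$, with probability at least $1-\epsilon'$, the first $k$
answers all satisfy $\delta\|y\|\le s$. Since $\dist(y,C_l)\le\|y\|$, these
answers lie in $S_\infty$ whenever $\delta_{i+1}\le\delta$. As
$S_\infty\subseteq S_i$, they are also the projections of the queries
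onto $S_\infty$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:forward}
No asymptotically forward method converges strongly to a solution,
almost surely, on every instance. More precisely, let a method be
consistent and asymptotically forward, and let $\epsilon\in(0,1)$. There
is an instance with a unique solution $x^*$ and $x_0\in S\setminus\{x^*\}$
on which, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:main}
  \limsup_{k\to\infty}\|x_k-x^*\|\ \ge\ (1-\epsilon)\,\|x_0-x^*\| .
\end{equation}
If the method is forward, the $\limsup$ can be replaced by the infimum
over all $k$.
\end{thm}
\begin{proof}
Take $\theta=1$, $\beta=a^2=\epsilon/2$, and $\kappa$ as in
Lemma~\ref{lem:norm}. Write $y_k$ for the first coordinate of $x_k$. We
choose the numbers $\delta_i$ and times $0=k_0<k_1<\cdots$ recursively,
starting from $\delta_1=a$.

Suppose $\delta_1,\dots,\delta_i$ and $k_{i-1}$ are chosen, and run the
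method on $S_i$. By consistency, $x_k-P_{S_i}(x_k)\to0$ and the
$s$-coordinate of $P_{S_i}(x_k)$ tends to zero. The constraint
$s\ge\delta_i\dist(y,C_i)$ then gives $\dist(y_k,C_i)\to0$ almost surely.
The recession cone of the solution set is $C_i\times\{0\}\times\{0\}$, so
also $\dist(y_k-y_{k_{i-1}},C_i^+)\to0$ almost surely. Choose
$k_i>k_{i-1}$ so that
\begin{equation}\label{eq:stage}
  \dist(y_{k_i},C_i)\le\nu_i^2
  \qquad\text{and}\qquad
  \dist(y_{k_i}-y_{k_{i-1}},C_i^+)\le\nu_i^2
\end{equation}
hold with probability at least $1-\epsilon2^{-i-2}$. Then choose
$\delta_{i+1}\le\delta_i$ by Lemma~\ref{lem:hide}, with $k=k_i$ and
$\epsilon'=\epsilon2^{-i-2}$.

With probability at least $1-\epsilon$, for every $i\ge1$ the run on $S_i$
satisfies \eqref{eq:stage} and coincides through round $k_i$ with the
run on $S_\infty$. By Fubini's theorem, we can fix $\omega$ so that this
event has probability at least $1-\epsilon$ over the seed alone. Our
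instance is $(S_\infty,c,x_0)$.

On this event, Lemma~\ref{lem:norm} applies to $b_i=y_{k_i}$ in the run on
$S_\infty$. It gives
\[
  \|x_{k_i}-x^*\|\ge\|b_i\|\ge1-\epsilon/2\qquad\text{for all }i.
\]
Since $\|x_0-x^*\|\le\sqrt{1+2a^2}\le1+\epsilon/2$, this proves
\eqref{eq:main}.

Now suppose the method is forward and $k_{i-1}\le k\le k_i$. The run
coincides with the run on $S_i$, so $y_k-b_{i-1}\in C_i^+$. By
\eqref{eq:order}, $\|x_k-x^*\|\ge\|y_k\|\ge\|P_{C_i}b_{i-1}\|\ge1-\epsilon/2$.
\end{proof}

\begin{cor}\label{cor:pga}
Consider any rule for choosing the step sizes in \eqref{eq:pga} that
always has $\sum_k\eta_k=\infty$. The rule may be adaptive and random, and
may try finitely many step sizes before accepting one. For every
$\epsilon\in(0,1)$, there is an instance with $S$ bounded on which PGA
converges weakly to the unique solution $x^*\ne x_0$, while
$\inf_k\|x_k-x^*\|\ge(1-\epsilon)\|x_0-x^*\|$ with probability at least
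$1-\epsilon$.
\end{cor}
\begin{proof}
When $\sum_k\eta_k=\infty$ and a solution exists, the proximal point
iterates converge weakly to a solution and their values converge to the
optimum \cite{guler}. So PGA is consistent, and it is forward by
Proposition~\ref{prop:examples}. Take the instance from
Theorem~\ref{thm:forward}. Each map $x\mapsto P_S(x+\eta c)$ is
nonexpansive and fixes $x^*$. All answers therefore lie in the closed
ball of radius $\|x_0-x^*\|$ about $x^*$, and intersecting $S$ with this
ball does not change the run.
\end{proof}

\begin{rem}
For each fixed instance, good step sizes do exist. By
\cite[Theorem 2.7]{FL} we can choose $\eta_k$ so that
$\dist(x_k,\cM)\le1/k$, and a Fej\'er monotone sequence with this property
converges strongly. Corollary~\ref{cor:pga} says that no rule can always
find such step sizes. Similarly, by Mazur's lemma, some convex
combinations of ever later PGA iterates converge strongly. By
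Proposition~\ref{prop:examples}(c) and Theorem~\ref{thm:forward}, no rule
can always find these either.
\end{rem}

The proof of Theorem~\ref{thm:forward} tests the method on unbounded
sets. For Fej\'er monotone methods this is not needed.

\begin{prop}\label{prop:bounded}
No method is Fej\'er monotone and converges strongly to a solution,
almost surely, on every instance with $S$ bounded.
\end{prop}
\begin{proof}
Suppose there is such a method. Take $a=\kappa=1/20$, and intersect every
$S_i$ with $\{\|y\|\le3,\ |t|\le1,\ s\le1\}$. The proof of
Lemma~\ref{lem:hide} is unchanged. The solution set $\cM_i$ of $S_i$ now
consists of the points $x^*+(y,0,0)$ with $y\in C_i$ and $\|y\|\le3$.
Choose $k_i$ and $\delta_i$ as in Theorem~\ref{thm:forward}, with
$\epsilon=1/2$ and with \eqref{eq:stage} replaced by
$\dist(x_{k_i},\cM_i)\le\nu_i$. Fix $\omega$ and work on the resulting event.

Let $d_i=\|x_{k_i}-x^*\|$ and $e_i=\dist(x_{k_{i-1}},\cM_i)$. Then
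$d_0\ge1$ and $d_i\le d_0\le2$. We have $e_1\le\sqrt2\,a$, and
$e_i\le4\nu_{i-1}$ for $i\ge2$ by Lemma~\ref{lem:cones}. Thus
$\sum_ie_i^2\le18/400$.

Suppose $d_{i-1}\ge1/2$. The projection of $x_{k_{i-1}}-x^*$ onto the cone
$C_i\times\{0\}\times\{0\}$ has norm at most $2$, so it gives the nearest
point of $\cM_i$. Write it as $rw$ with $\|w\|=1$ and
$r^2=d_{i-1}^2-e_i^2$. The residual is orthogonal to $w$. Fej\'er
monotonicity on $S_i$, applied to the solution $x^*+3w$, gives
\[
  3-d_i\le\|x_{k_i}-x^*-3w\|\le\sqrt{(3-r)^2+e_i^2}\le3-r+e_i^2/2 .
\]
Since $r\ge d_{i-1}-2e_i^2$, we get $d_i\ge d_{i-1}-3e_i^2$. By induction,
$d_i\ge1-54/400$ for all $i$. So with probability at least $1/2$ the run on
$S_\infty$ does not converge strongly to its only solution.
\end{proof}

\section{Methods that Take Steps Back}\label{sec:back}

We now ask how far a method has to depart from being forward. We consider
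methods whose iterates have the form
\begin{equation}\label{eq:weights}
  x_k=x_0+\mu_kc-\sum_{j=1}^kh_{kj}\,n_j ,
\end{equation}
and we call $h_{kj}$ the \emph{weight} of the normal $n_j$ at time $k$.

PGA has $h_{kj}=1$. The single projections $x_k=P_S(x_0+kc)$ have $h_{kk}=1$
and $h_{kj}=0$ for $j<k$. Halpern's iteration
$x_k=\frac1{k+1}x_0+\frac k{k+1}P_S(x_{k-1}+c)$ has $h_{kj}=j/(k+1)$. The
last two methods converge strongly, and in both of them the weight of
each normal decays to zero.

\subsection{Fixed Weights}

When nonnegative weights are fixed in advance, decay by a bounded factor
is never enough.

\begin{thm}\label{thm:fixed}
Consider a method of the form \eqref{eq:weights}, where $(h_{kj})$ is a
fixed array and the queries $q_j$ and the scalars $\mu_k$ are arbitrary.
Suppose there are $\theta\in(0,1]$ and $j_0$ such that, for every $j>j_0$,
the finite limit $h_j=\lim_{k\to\infty}h_{kj}$ exists and
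\[
  0\le\theta\,h_{kj}\le h_j\qquad\text{for all }k\ge j .
\]
Then the method does not converge strongly to a solution, almost surely,
on every instance. If it is consistent, then for every $\epsilon\in(0,1)$
there is an instance with a unique solution $x^*\ne x_0$ on which
\eqref{eq:main} holds with probability at least $1-\epsilon$.
\end{thm}
\begin{proof}
Assume the method is consistent. Take $a^2=\epsilon/2$,
$\beta=\min\{\epsilon,\theta\}/2$, and $\kappa$ as in Lemma~\ref{lem:norm}.
Let $v_j$ be the first coordinate of $-n_j$, so that
$y_k=\gamma_0+\sum_{j\le k}h_{kj}v_j$. Translation by an element of
$C_i\times\{0\}\times\{0\}$ maps $S_i$ into itself. Hence $v_j\in C_i^+$ in
any run on $S_i$. In particular, $v_j=0$ in any run on $S_0$.

Set $k_0=j_0$, and choose $\delta_1\le a$ by Lemma~\ref{lem:hide} with
$i=0$, $k=k_0$ and $\epsilon'=\epsilon/4$. Continue the recursion of
Theorem~\ref{thm:forward}, with \eqref{eq:stage} replaced by
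\begin{equation}\label{eq:stage2}
  \dist(y_{k_i},C_i)\le\frac{\nu_i^2}2
  \qquad\text{and}\qquad
  \sum_{k_0<j\le k_{i-1}}|h_{k_ij}-h_j|\,\|v_j\|\le\frac{\nu_i^2}2 .
\end{equation}
This is possible because the finitely many weights in the sum converge.
As before, we obtain an instance $S_\infty$ and an event of probability at
least $1-\epsilon$. On this event, the run satisfies \eqref{eq:stage2} for
all $i\ge1$, has $v_j\in C_i^+$ for $j\le k_i$, and has $v_j=0$ for $j\le k_0$.

Define
\[
  R_i=\gamma_0+\sum_{k_0<j\le k_i}h_jv_j,\qquad
  V_i=\sum_{k_{i-1}<j\le k_i}h_{k_ij}v_j,\qquad Y_i=R_{i-1}+V_i .
\]
By \eqref{eq:stage2}, $\|Y_i-y_{k_i}\|\le\nu_i^2/2$ and
$\dist(Y_i,C_i)\le\nu_i^2$. By the hypothesis on the weights, both $V_i$
and $R_i-R_{i-1}-\theta V_i$ lie in $C_i^+$.

The points $Y_i$ need not move forward, but a running average of them does.
Let $b_0=\gamma_0$ and $b_i=(1-\theta)b_{i-1}+\theta Y_i$. Then $R_0=b_0$ and
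\[
  R_i-b_i=(1-\theta)(R_{i-1}-b_{i-1})+(R_i-R_{i-1}-\theta V_i).
\]
The cones $C_i^+$ increase, so by induction $R_i-b_i\in C_i^+$. It follows that
\[
  b_i-b_{i-1}=\theta\,(R_{i-1}-b_{i-1}+V_i)\in C_i^+ ,
\]
which gives condition (a) of Lemma~\ref{lem:norm}. Condition (b) follows
from the convexity of $\dist(\cdot,C_i)$. Thus $\|b_i\|\ge1-\beta$ for all
$i$. Finally, $\|b_i\|\le(1-\theta)\|b_{i-1}\|+\theta\|Y_i\|$ implies
\[
  \limsup_i\|y_{k_i}\|=\limsup_i\|Y_i\|\ge\limsup_i\|b_i\|\ge1-\epsilon/2,
\]
and \eqref{eq:main} follows as before.
\end{proof}

\begin{example}
Let $g_k=x_k-P_S(x_k+c)$, which is a normal minus $c$, and start from
$x_1=x_0$. In the optimistic iteration $x_{k+1}=x_k-\lambda(2g_k-g_{k-1})$
with $\lambda>0$, the weight of $g_j$ for $j\ge1$ is first $2\lambda$ and then
$\lambda$. So Theorem~\ref{thm:fixed} applies with $\theta=1/2$.

The fast Krasnosel'ski\u{\i}--Mann iteration of Bo\c{t} and Nguyen \cite{BN} is
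\[
  x_{k+1}=x_k+\frac k{k+\alpha}(x_k-x_{k-1})
  -\frac{\lambda\alpha}{2(k+\alpha)}\,g_k-\frac{\lambda k}{k+\alpha}(g_k-g_{k-1}),
\]
with $\alpha>2$. The weight of $g_j$ for $j\ge1$ starts at
$\lambda\frac{j+\alpha/2}{j+\alpha}\le\lambda$ and decreases to
\[
  \lambda\,\frac{j+\alpha/2}{j+\alpha}
  -\frac{\lambda\alpha}{2(j+\alpha)}\sum_{l>j}\ \prod_{i=j+1}^l\frac i{i+\alpha}
  =\lambda\,\frac{\alpha-2}{2(\alpha-1)},
\]
since the sum telescopes to $(j+1)/(\alpha-1)$. So for every $\alpha>2$
this iteration fails to converge strongly to a solution on some instance.
\end{example}

The sign condition in Theorem~\ref{thm:fixed} cannot be dropped. A method
could otherwise erase a normal by repeating its query with the opposite
weight, and so reproduce the single projections with weights that are
constant in $k$.

\subsection{Adaptive Weights}

Adaptivity did not help forward methods. We now show that it does help
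once any fraction of a step can be taken back.

\begin{defin}(PGA with Pullbacks)
Let $\theta\in(0,1)$ and $\lambda_m=(1-\theta)2^{-m}$ for $m\ge1$. The method
keeps a reference time $\tau_m$ for each level $m\ge1$, initially $0$. In
round $k$ it computes
\[
  z_k=P_S(x_{k-1}+\eta_kc).
\]
If $\|z_k-x_{\tau_m}\|\le2^{-m}$ for all $m\le k$, it sets $x_k=z_k$.
Otherwise it takes the least $m$ for which this inequality fails, and makes
a \emph{pullback at level $m$}: it sets
\[
  x_k=(1-\lambda_m)z_k+\lambda_mx_{\tau_m},
\]
and then resets $\tau_l=k$ for all $l\ge m$.
\end{defin}

\begin{thm}\label{thm:adaptive}
Let $\theta\in(0,1)$ and $\inf_k\eta_k>0$. On every instance, PGA with
pullbacks converges strongly to a point of $\cM$. Moreover,
\begin{enumerate}[(a)]
\item the iterates have the form \eqref{eq:weights}, with $h_{kj}\in[\theta,1]$
  nonincreasing in $k$, and
\item $\|x_k-z\|\le\theta\|x_l-z\|+(1-\theta)\|x_0-z\|$ for all $k\ge l$ and $z\in\cM$.
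\end{enumerate}
\end{thm}
\begin{proof}
At all times $\tau_1\le\tau_2\le\cdots$, and no $\tau_m$ ever decreases. Fix
$z\in\cM$. Since $z=P_S(z+\eta_kc)$, we have $\|z_k-z\|\le\|x_{k-1}-z\|$. A
round that does not reset $\tau_m$ combines $z_k$ only with an iterate from
time $\tau_m$ or later. By induction, after every round $k$,
\[
  \|x_j-z\|\le\|x_{\tau_m}-z\|\le\|x_0-z\|
  \qquad\text{for all $m$ and all }\tau_m\le j\le k .
\]
For a pullback at level $m$, with $\tau_m$ taken before the reset, this gives
\begin{align*}
  \|x_k-z\|^2&=(1-\lambda_m)\|z_k-z\|^2+\lambda_m\|x_{\tau_m}-z\|^2
     -\lambda_m(1-\lambda_m)\|z_k-x_{\tau_m}\|^2\\
  &\le\|x_{\tau_m}-z\|^2-\lambda_m(1-\lambda_m)4^{-m}.
\end{align*}
Once the pullbacks at levels below $m$ have stopped, $\tau_m$ changes only
through pullbacks at level $m$, and each one lowers $\|x_{\tau_m}-z\|^2$ by a
fixed amount. By induction on $m$, every level has finitely many pullbacks.

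For each $m$, it follows that $\tau_m$ is eventually constant and that
$\|z_k-x_{\tau_m}\|\le2^{-m}$ for all large $k$. So $\{z_k\}$ is a Cauchy
sequence, with a limit $\bar x\in S$. A pullback at level $m$ has
$\|x_k-z_k\|\le2\lambda_m\|x_0-z\|$, so $x_k\to\bar x$ as well. Since
$x_{k-1}+\eta_kc-z_k$ is normal to $S$ at $z_k$,
\[
  \langle c,z-z_k\rangle\le\frac{\|x_{k-1}-z_k\|\,\|z-z_k\|}{\eta_k}\to0 .
\]
Therefore $\bar x\in\cM$.

For (a), $z_k=x_{k-1}+\eta_kc-n_k$ has the weights of $x_{k-1}$ together with
a new weight $1$. By induction, for every $m$, the weights of the normals
$n_j$ with $j\le\tau_m$ have not changed since time $\tau_m$. A pullback at
level $m$ therefore leaves these weights alone, and multiplies the others
by $1-\lambda_m$. It then resets $\tau_m$, so each weight is reduced at most
once per level. The claim follows from $\prod_m(1-\lambda_m)\ge\theta$.

For (b), consider the concave function $G(x)=\|x_0-z\|-\|x-z\|$. It is
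nonnegative on the iterates, and $G(z_k)\ge G(x_{k-1})$. Fix $l$. The
quantity $\min_{l\le j\le k}G(x_j)$ can decrease only at a pullback with
$\tau_m<l$, and it then retains at least a fraction $1-\lambda_m$ of its value.
After time $l$ this happens at most once per level. Hence
$G(x_k)\ge\theta G(x_l)$, which is (b).
\end{proof}

\begin{rem}
Theorem~\ref{thm:adaptive} holds for every $\theta<1$. At $\theta=1$, each of
(a) and (b) makes a method forward, so Theorem~\ref{thm:forward} excludes
strong convergence. Part (a) also shows that Theorem~\ref{thm:fixed} needs
the weights to be fixed in advance.
\end{rem}

\subsection{Smooth Convex Minimization}\label{sec:smooth}

Finally, consider methods that minimize a convex function $F$ with
$1$-Lipschitz gradient and a nonempty set $\cM$ of minimizers. A query $q_k$
now returns $F(q_k)$ and $\nabla F(q_k)$, and a method is consistent if
$F(x_k)\to\min F$ almost surely. The other definitions are unchanged, with
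$c=0$ and $n_k=\nabla F(q_k)$. Proposition~\ref{prop:examples} still holds,
because the gradient inequality along a ray of minimizers gives
$\langle\nabla F(q),w\rangle\le0$ for all $w\in K$.

\begin{cor}
Theorems~\ref{thm:forward} and~\ref{thm:fixed} hold for unconstrained
minimization of convex functions with $1$-Lipschitz gradient.
\end{cor}
\begin{proof}
Identify the domain with the hyperplane $L=L^2(\rr)\times\rr\times\{0\}$, and
start from $(\gamma_0,0,0)$. For $0\le i\le\infty$ define
\[
  F_i(q)=\tfrac12\dist(q,S_i)^2,\qquad q\in L .
\]
This function is convex, and its gradient $P_L(q-P_{S_i}(q))$ is
$1$-Lipschitz. Its set of minimizers is $S_i\cap L$, which is the solution
set of $S_i$. One projection onto $S_i$ determines the value and the
gradient at $q$, and the gradient has the same first coordinate as the
normal $q-P_{S_i}(q)$. Moreover, $F_i(x_k)\to0$ means that
$\dist(x_k,S_i)\to0$, while every point of $L$ has $s=0$.

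The proofs of the two theorems use the hypotheses on the method only for
the sets $S_i$. They use the starting point only through its first
coordinate $\gamma_0$ and the bound $\|x_0-x^*\|\le\sqrt{1+2a^2}$. They
therefore apply, and give the stated conclusions for $F_\infty$.
\end{proof}

In particular, no rule for choosing nonnegative step sizes and momentum
parameters from finitely many function values and gradients makes gradient
descent, the heavy ball method, or Nesterov's method converge strongly to a
minimizer of every such function.

\end{document}
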